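# Sampling without Sampling Error for Group-by Queries under User-level Differential Privacy

Claude

*Autonomous unpublished manuscript*

Group-by queries over joins are expensive under user-level differential privacy (user-DP). The most accurate mechanisms list all join results and solve large convex programs on them. The faster ones work on a sample and inherit its sampling error.

We avoid this trade-off by using samples only to decide *which users to truncate*, and computing the answer on the full data. Consider a query with $d$ groups, nonnegative integer weights, and a constant number of owners per record. We give an $(\varepsilon,\delta)$-DP mechanism whose $\ell_2$ error, with probability 0.9, is $O\big(\Delta\sqrt{Jd\log(1/\delta)}/\varepsilon+J\Delta\big)$. Here $\Delta\ge1$ is the largest user contribution in the given instance, which need not be known or bounded, and $J=\varepsilon^{-1}\ln(\log_2(4\Delta)/\delta)$. For SUM and COUNT, the mechanism accesses a database of size $N$ only through $\mathrm{poly}(1/\varepsilon,\log(Nd\Delta/\delta))$ ordinary aggregate queries. For a fixed acyclic join whose group-by attributes lie in one relation, its running time is $N+d$ times such a factor, however large the join is.

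## 1 INTRODUCTION

We start with the privacy guarantee. For two distributions, write $P\approx_{\varepsilon,\delta}P'$ if $P(Z)\le e^\varepsilon P'(Z)+\delta$ and $P'(Z)\le e^\varepsilon P(Z)+\delta$ for every event $Z$.

**Definition 1.1.** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\mathcal M(I)\approx_{\varepsilon,\delta}\mathcal M(I')$ for all neighboring instances $I,I'$.

Throughout, $0<\varepsilon\le1$ and $0<\delta\le0.01$, and $\|\cdot\|$ is the Euclidean norm.

### 1.1 User-level Differential Privacy

We use the model of Fang and Yi [14]. An instance $I$ has a set $U$ of $n$ users and a set $R$ of records. Each record $t$ has an ordered tuple $(u_1,\dots,u_\ell)$ of *owners*, where $\ell$ is a constant. Let $m_u(t)$ be the number of positions of this tuple held by $u$.

An instance $I'$ is a *down neighbor* of $I$, with *witness* $u^*$, if it results from deleting some or all of the records of $u^*$. The witness may be deleted too, once it has no records. Two instances are *neighbors* if one is a down neighbor of the other. For $D\subseteq U$, we write $I-D$ for the instance without the users in $D$ and their records.

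### 1.2 Group-by Queries under User-DP

Each record $t$ determines an *item* $a(t)$, and each item $a$ determines a vector $v_a\in\mathbb Z_{\ge0}^d$. The answer $f(I)$ is the sum of $v_a$ over the distinct items that occur. If different records always have different items, we call $f$ a *sum query*. This covers SUM and COUNT with GROUP BY. Shared items express COUNT DISTINCT with GROUP BY.

For record weights $x\in\mathbb R^R_{\ge0}$, define
$$f(x)=\sum_a v_a\max_{t:\,a(t)=a}x_t,\qquad \mu_u(x)=\|f(m_ux)\|,$$
where $m_ux$ is the pointwise product. Thus $f(I)=f(\mathbf 1)$. We call $\mu_u(\mathbf 1)$ the *contribution* of $u$, and we call $I$ *$C$-bounded* if all contributions are at most $C$. Put
$$\Delta=\max\{1,\max_u\mu_u(\mathbf 1)\},\qquad J=\frac1\varepsilon\ln\frac{\log_2(4\Delta)}{\delta}.$$

For a sum query, the largest contribution is within a factor $\ell$ of the *down sensitivity*, which is the largest change in $f$ caused by deleting one user. For COUNT DISTINCT it is only an upper bound on the down sensitivity.

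*Example 1.1.* Count the walks $u_1\to\cdots\to u_6$ in a directed graph, grouped by the region of $u_1$, under node-DP. The nodes are the users, the walks are the records, and $\ell=6$. A graph with $N$ edges can have $N^3$ such walks. Without privacy, dynamic programming finds all the counts in $O(N+d)$ arithmetic operations. □

### 1.3 Truncation and Sampling

If all instances were promised to be $\Delta$-bounded, the Gaussian mechanism would have error $O(\Delta\sqrt{d\log(1/\delta)}/\varepsilon)$. Without a promise, large contributions must be truncated. This is hard when $\ell\ge2$, since one new user can raise the contributions of all the others.

For group-by sum queries, the state of the art in accuracy is PMSJA [11], which achieves error $\sqrt d\,\Delta$ up to logarithmic factors for constant $\varepsilon$. It materializes $R$ and solves a sequence of quadratically constrained programs with one variable per record.

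Fang and Yi [14] identified materialization and optimization as the two bottlenecks of user-DP, and proposed running the mechanism on a sample. DP-S4S [21] carries this out for group-by queries by sampling join results. Both approaches add a sampling error. For a count of $m$ records estimated from $k\ll m$ independently sampled ones, this error is of order $m/\sqrt k$, even if $\Delta=1$.

### 1.4 Our Results

We remove both bottlenecks without introducing sampling error. Below, $N\ge n$ is the input size. The notation $\tilde O$ hides factors polynomial in $1/\varepsilon$, $\log(Nd\Delta/\delta)$, and the bit length of the input numbers.

**Theorem 1.2.** *For constant $\ell$ and any query as in Section 1.2, there is a mechanism that is $(\varepsilon,\delta)$-DP on all instances and needs no bound on contributions. With probability at least 0.9, its error is*
$$O\!\left(\sqrt J\cdot\frac{\Delta\sqrt{d\log(1/\delta)}}{\varepsilon}+J\Delta\right),\tag{1}$$
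*and its cost is as follows.*

1. *If the records and their vectors are listed explicitly, it takes $\tilde O(N+d)$ time.*
2. *For a group-by sum query over a fixed join, as defined in Section 6, it makes $\tilde O(1)$ non-private aggregate queries and spends $\tilde O(N+d)$ further time. If the join is acyclic and the group-by attributes lie in one relation, the total time is $\tilde O(N+d)$.*

In Example 1.1, the cost drops from at least $N^3$ in the worst case to $\tilde O(N+d)$. The noise is also smaller than that of PMSJA. PMSJA scales its noise by a private bound, of order $J$, on the number of truncated users, while (1) has $\sqrt J$ in its place. When $\delta\le1/\log_2(4\Delta)$, the bound (1) is $O(\Delta\sqrt d\log(1/\delta)/\varepsilon^{3/2})$.

Section 4 illustrates the idea with the simple sampling strategy of [14]. One sample of the users is a poor estimator, but it is a good private *test* of a truncation threshold. For constant $\varepsilon$, this already gives error $\sqrt d\,\Delta$ up to logarithmic factors, using $O(\log(\Delta/\delta))$ scans of the records and no optimization.

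Section 5 contains the main mechanism. It defines the truncation by a strongly convex program, and solves that program by repeatedly exploring one heavy user and sampling its records. The number of rounds does not depend on the number of records. Section 6 implements these rounds without materializing the join.

The results are theoretical. We report no experiments, and the factors hidden in $\tilde O$ are large.

## 2 RELATED WORK

For scalar queries, truncation by linear programming [16] leads to R2T and its refinement [10]. These mechanisms satisfy pure DP, and the refinement has smaller error than (1) when $d=1$. We do not improve on that error.

Blocki et al. [5] project a graph to bounded degree by solving a linear program and deleting the nodes with large fractional values. Our program descends from theirs and from that of PMSJA [11].

On explicitly given graphs ($\ell=2$), near-linear-time projections with a given degree bound are due to Jain et al. [15] and Aden-Ali et al. [1]. The latter also treat vector sums over edges, and leave hypergraphs open. In their setting they avoid our factor $\sqrt J$. Our results apply to every constant $\ell$, to $\ell_2$ contributions, and to implicitly given records.

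Several ideas are borrowed:

- Our mechanisms follow the propose-test-release pattern [12]. Thakurta and Smith [23] used subsampling to certify stability.
- The random coin bias in Section 4.3 is due to Cohen et al. [9].
- Lemma 4.2 is in the spirit of hypergraph containers [4], and the random deletion rule resembles Pitt's covering algorithm [20].
- Strong convexity is a standard source of stability [7], also for node-DP [22].
- Our solver is a cutting-plane method that, like Clarkson's [8], solves only small sampled programs.

## 3 PRELIMINARIES

### 3.1 Differential Privacy

Set $\delta_0=\delta/8$. Let $\mathcal N(s)$ be Gaussian noise in $\mathbb R^d$ with independent coordinates of standard deviation $\sigma=(2s/\varepsilon)\sqrt{2\ln(2/\delta_0)}$. By Markov's inequality, $\|\mathcal N(s)\|\le5\sigma\sqrt d$ with probability at least 0.96. As usual, we assume that real-valued noise can be drawn in constant time.

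**Lemma 3.1 (Gaussian mechanism [13]).** *If $\|b-b'\|\le s$, then $b+\mathcal N(s)\approx_{\varepsilon/2,\delta_0}b'+\mathcal N(s)$.*

**Lemma 3.2 (Sparse vector [13]).** *Fix thresholds $\Theta_i$. Given numbers $h_1,h_2,\dots$, draw independent $\nu\sim\mathrm{Lap}(12/\varepsilon)$ and $\nu_i\sim\mathrm{Lap}(24/\varepsilon)$, and output the first $i$ with $h_i+\nu_i\le\Theta_i+\nu$. If every $h_i$ changes by at most 3, the probability of each output changes by a factor of at most $e^{\varepsilon/2}$.*

We combine these with two routine facts.

**Lemma 3.3.** *Consider two random processes.*

*(a) Suppose each draws an index and then an output, and the two probabilities of every index are within a factor $e^{\varepsilon/2}$. Suppose each index lies in a set $\mathcal G$ except with probability $\delta_1$. If the outputs given any index in $\mathcal G$ are $\approx_{\varepsilon/2,\delta_2}$, then the outputs are $\approx_{\varepsilon,\delta_1+\delta_2}$.*

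*(b) Suppose each process has internal coins that are good with probability at least $1-\delta_0$. If the outputs are $\approx_{\varepsilon',\delta_1}$ given any pair of good coins, where $\varepsilon'\le1$, then they are $\approx_{\varepsilon',\delta_1+4\delta_0}$.*

*Proof.* Primes refer to the second process. For (a), let $P(j)$ be the probability of index $j$ and $Q_j$ the conditional output law. Then
$$\Pr[Z]\le\delta_1+\sum_{j\in\mathcal G}P(j)\big(e^{\varepsilon/2}Q'_j(Z)+\delta_2\big)\le e^\varepsilon{\Pr}'[Z]+\delta_1+\delta_2 .$$
For (b), let $\alpha'$ be the infimum, over good coins, of the probability of $Z$ in the second process. Then $\Pr[Z]\le\delta_0+\delta_1+e^{\varepsilon'}\alpha'$ and $\alpha'\le{\Pr}'[Z]+\delta_0$. Finally, $1+e<4$. □

### 3.2 Contributions

Every coordinate of $f(x)$ is nonnegative, monotone, convex, and positively homogeneous in $x$. Hence so is $\mu_u$, and both are subadditive.

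**Lemma 3.4.** *If $|x-x'|\le\sum_uc_um_u\mathbf 1_A$ pointwise, where $c_u\ge0$ and $A\subseteq R$, then $\|f(x)-f(x')\|\le\sum_uc_u\mu_u(\mathbf 1_A)$.*

*Proof.* Coordinatewise, $|f(x)-f(x')|\le f(|x-x'|)\le\sum_uc_uf(m_u\mathbf 1_A)$. Take norms. □

A *certificate* for $u$ at $x$ is a vector $\theta\in\mathbb R^R_{\ge0}$, supported on $\{t:x_t>0\}$, such that $\langle\theta,x'\rangle\le\mu_u(x')$ for all $x'\ge0$. To *sample from* $\theta$ is to draw a record with probability proportional to $\theta_t$.

**Lemma 3.5.** *Let $S=f(m_ux)\neq0$ and $\lambda\ge\|S\|$. There is a certificate for $u$ at $x$ with $\langle\theta,x\rangle=\|S\|^2/\lambda$.*

*Proof.* For each item $a$, pick one of its records $t$ maximizing $m_u(t)x_t$. If the maximum is positive, set $\theta_t=m_u(t)\langle S,v_a\rangle/\lambda$. Set all other entries to zero. Then $\langle\theta,x\rangle=\langle S,S\rangle/\lambda$, and $\langle\theta,x'\rangle\le\langle S,f(m_ux')\rangle/\lambda\le\mu_u(x')$. □

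## 4 TRUNCATION BY SIMPLE SAMPLING

This section is a warm-up, and Section 5 does not depend on it. Put $\eta=1-e^{-\varepsilon/4}=\Theta(\varepsilon)$ and $p=\eta^\ell$.

### 4.1 Testing a Threshold

Take each user into $U_s$ independently with probability $\eta$, and keep the records whose owners are all in $U_s$. The threshold $C$ *passes* if this sample is $C$-bounded. Let $\pi_I(C)$ be the probability that it passes. Sampling alone makes this probability stable.

**Lemma 4.1.** *If $I'$ is a down neighbor of $I$, then $(1-\eta)\pi_{I'}(C)\le\pi_I(C)\le\pi_{I'}(C)$.*

*Proof.* Use the same $U_s$ for both instances. The upper bound follows from monotonicity. The two samples coincide when $u^*\notin U_s$. By monotonicity again, $\pi_{I'}(C)\le\Pr[\text{pass}\mid u^*\notin U_s]$, which gives the lower bound. □

The test sees only a small part of the records. Nevertheless, a non-negligible chance of passing constrains the entire instance.

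**Lemma 4.2.** *If $\pi=\pi_I(C)>0$, there is a set $D^*$ of at most $(7\ell/p)\ln(1/\pi)$ users such that $I-D^*$ is $(2C/p)$-bounded.*

*Proof.* Call a record *rare* if, conditioned on passing, it is sampled with probability less than $p/2$. Take a maximal family of rare records with pairwise disjoint owner sets. Let $k$ be its size and $D^*$ the set of its owners.

Let $X$ count the sampled records of the family. Unconditionally, these records are sampled independently, each with probability at least $p$. By Jensen's inequality,
$$2^{-kp/2}\le\mathbb E[2^{-X}\mid\text{pass}]\le\frac{(1-p/2)^k}{\pi}\le\frac{e^{-kp/2}}{\pi}.$$
Hence $\ln(1/\pi)\ge(1-\ln2)kp/2\ge kp/7$, which bounds $|D^*|\le\ell k$.

Let $A$ be the record set of $I-D^*$, and let $\bar x_t$ be the probability that $t$ is sampled, conditioned on passing. By maximality no record of $A$ is rare, so $\bar x\ge(p/2)\mathbf 1_A$. Convexity gives $\mu_u(\bar x)\le C$, and therefore $\mu_u(\mathbf 1_A)\le2C/p$. □

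### 4.2 Finding the Users to Delete

Let $B=4C/p$. While some user has contribution above $B$ in the current instance, take its certificate from Lemma 3.5 with $\lambda=\|S\|$. Sample one record from the certificate and delete all owners of that record.

The certificate has total mass above $B$, and at most $B/2$ of it lies on the records of $I-D^*$. So each step deletes a new member of $D^*$ with conditional probability at least $1/2$. If $K\ge4|D^*|$, the probability that the instance is not $B$-bounded after $K$ steps is at most
$$\Pr[\mathrm{Bin}(K,1/2)\le K/4]\le e^{-K/8}.\tag{2}$$

*Example 4.1.* Add to a matching one node adjacent to all others, and count edges. The test fails at $C=1$ only if the new node is sampled. The deletion rule removes the new node and at most one other node. All remaining edges are then counted exactly. □

### 4.3 Privacy and Error Analysis

Put $C_j=2^{\lceil j/20\rceil-1}$, $B_j=4C_j/p$, and $K_j=\lceil(28\ell/p)\ln(j^2/\delta_0)\rceil$.

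**Algorithm 1: Truncation by simple sampling**

1. Draw $\xi$ uniformly from $[0,1]$.
2. For $j=1,2,\dots$, test $C_j$ on a fresh sample with probability $\xi$. Stop at the first test that passes.
3. Run the deletion rule with bound $B_j$ for at most $K_j$ steps, obtaining $D$. If $I-D$ is not $B_j$-bounded, output $0$.
4. Otherwise output $f(I-D)+\mathcal N(6\ell K_jB_j)$.

*Privacy.* Let $I'$ be a down neighbor of $I$, and write $\pi_j=\pi_I(C_j)$ and $\pi'_j=\pi_{I'}(C_j)$. On $I$, index $j$ is chosen with probability
$$P(j)=\int_0^1\xi\pi_j\prod_{i<j}(1-\xi\pi_i)\,d\xi .$$
Lemma 4.1 gives $P(j)\ge(1-\eta)P'(j)$. It also gives
$$P(j)\le\int_0^1\xi\pi'_j\prod_{i<j}\big(1-(1-\eta)\xi\pi'_i\big)\,d\xi\le(1-\eta)^{-2}P'(j)=e^{\varepsilon/2}P'(j),$$
where the second inequality substitutes $\xi$ for $(1-\eta)\xi$.

Let $\mathcal G=\{j:\pi_j\ge\delta_0/j^2\}$. For $j\notin\mathcal G$, both $P(j)$ and $P'(j)$ are at most $\delta_0/((1-\eta)j^2)$. So each run misses $\mathcal G$ with probability at most $3\delta_0$.

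For $j\in\mathcal G$, Lemma 4.2 and (2) show that step 3 succeeds on each instance except with probability $\delta_0$. Consider any two successful runs, with deleted sets $D,D'$ and surviving records $A,A'$. Every record in $A\triangle A'$ has an owner in $D\cup D'\cup\{u^*\}$, and $\mu_u(\mathbf 1_{A\cup A'})\le2B_j$ for all $u$. By Lemma 3.4, the two answers differ by at most
$$(2\ell K_j+1)\cdot2B_j\le6\ell K_jB_j.$$
Lemmas 3.1 and 3.3(b) make the outputs $\approx_{\varepsilon/2,5\delta_0}$. Lemma 3.3(a) then gives $(\varepsilon,\delta)$-DP.

*Error.* Twenty consecutive indices have $C_j\in[\Delta,2\Delta)$, and their tests always pass when run. None of them is run with probability $\int_0^1(1-\xi)^{20}d\xi=1/21$.

Thus, except with probability $1/21+4\delta_0$, step 4 is reached with $C_j<2\Delta$ and $j=O(\log(2\Delta))$. In that case $K_j=O(\varepsilon^{1-\ell}J)$ and $B_j=O(\varepsilon^{-\ell}\Delta)$. The bias is at most $\ell K_j\Delta$. Adding the noise bound, we obtain:

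**Theorem 4.3.** *For constant $\ell$ and any query as in Section 1.2, Algorithm 1 is $(\varepsilon,\delta)$-DP. With probability at least 0.9, it has error $O(\varepsilon^{-2\ell}J\Delta\sqrt{d\log(1/\delta)})$ and computes the users' contributions on $O(\log(2\Delta)+\varepsilon^{1-\ell}J)$ sub-instances.*

## 5 TRUNCATION BY EXPLORE-AND-SAMPLE

Algorithm 1 loses in two ways. Its test is crude when $\varepsilon$ is small, and two runs may delete unrelated sets of users. We now address both.

### 5.1 A Stable Truncation

Give each user a *deletion level* $y_u\ge0$, and put
$$y(t)=\sum_um_u(t)y_u,\qquad x^y_t=\max\{0,1-y(t)\}.$$
For a threshold $C\ge1$ and an integer cap $H\ge1$, consider the following program in $z=(y,r)$:
$$\begin{aligned}\text{minimize}\quad&\Phi(z)=\sum_u(y_u+y_u^2)+H(r^2-1)\\ \text{subject to}\quad&\mu_u(x^y)\le rC\ \text{ for all }u,\qquad y\ge0,\quad r\ge1.\end{aligned}\tag{3}$$

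The linear term keeps the number of heavily truncated users small, and the quadratic term makes $y$ stable. The variable $r$ lets us trade a small constraint violation for a small increase in $\Phi$.

The feasible set is convex, because $\mu_u$ is monotone and convex and $x^y$ is convex in $y$. Let $\mathrm{OPT}(I)$ be the optimal value and $z^*=(y^*,r^*)$ the minimizer. Capping levels at 1 does not change $x^y$, so $y^*\le\mathbf 1$. If $I$ is $C$-bounded, then $\mathrm{OPT}(I)=0$.

**Lemma 5.1.** *Let $I'$ be a down neighbor of $I$. Then $\mathrm{OPT}(I')\le\mathrm{OPT}(I)\le\mathrm{OPT}(I')+2$. If $(y,r)$ and $(y',r')$ are feasible for $I$ and $I'$ respectively, and each is within 1 of optimal, then $\|y-y'\|^2\le8$.*

*Proof.* Index all vectors by the users of $I$. A point feasible for $I$ is feasible for $I'$. Conversely, raising $y_{u^*}$ to 1 in the minimizer for $I'$ gives weight zero to all records of $u^*$. The resulting point is feasible for $I$ and costs at most 2 more.

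Both given points, and hence their midpoint, are feasible for $I'$. Their values are at most $\mathrm{OPT}(I')+3$ and $\mathrm{OPT}(I')+1$. Evaluating $\Phi$ at the midpoint gives
$$\mathrm{OPT}(I')\le\mathrm{OPT}(I')+2-\tfrac14\|y-y'\|^2.\qquad\square$$

We round a solution to user weights and record weights by
$$q_u=\min\{1,\max\{0,2-4\ell y_u\}\},\qquad \hat x_t=\prod_uq_u^{m_u(t)}.\tag{4}$$
For a sum query, $f(\hat x)$ is the expected answer on a simple sample that keeps user $u$ with probability $q_u$. We compute this expectation instead of drawing the sample.

**Lemma 5.2.** *If $(y,r)$ is feasible and $\Phi(y,r)\le H$, then $\|f(\hat x)-f(I)\|\le4\ell H\Delta$. If both solutions in Lemma 5.1 have value at most $H$, then*
$$\|f(\hat x)-f(\hat x')\|\le200\,\ell^{3/2}\sqrt H\,C .$$

*Proof.* A user with $q_u<1$ has $y_u>1/(4\ell)$, so there are at most $4\ell H$ such users. Since $\mathbf 1-\hat x\le\sum_{u:q_u<1}m_u$, the first claim follows from Lemma 3.4.

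Let $A$ and $A'$ be the supports of $\hat x$ and $\hat x'$, where $\hat x'$ is zero on the deleted records. Every owner of a record in $A$ has level below $1/(2\ell)$, so $\mathbf 1_A\le2x^y$. Also, $\Phi\le H$ implies $r\le\sqrt2$. Hence $\mu_u(\mathbf 1_A)\le3C$. The same holds for $A'$, so $\mu_u(\mathbf 1_{A\cup A'})\le6C$.

The vectors $q$ and $q'$ differ in at most $8\ell H$ coordinates, and $|q_u-q'_u|\le4\ell|y_u-y'_u|$. By Cauchy–Schwarz and Lemma 5.1,
$$\|q-q'\|_1\le\sqrt{8\ell H}\cdot4\ell\sqrt8=32\,\ell^{3/2}\sqrt H .$$
Finally,
$$|\hat x-\hat x'|\le\Big(m_{u^*}+\sum_u|q_u-q'_u|\,m_u\Big)\mathbf 1_{A\cup A'} .$$
Lemma 3.4 bounds the distance by $6C(1+32\ell^{3/2}\sqrt H)$. □

### 5.2 Solving the Program by Sampling

Program (3) has $n$ constraints, each of which may involve a huge number of records with very different weights. The key observation is that a violated constraint yields a linear inequality with bounded coefficients, which is violated by a fixed margin. A small sample is enough to learn that inequality.

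Put $\gamma=1/(50H)$. We access the data through one operation, implemented in Section 6.

> **Explore$(y,B)$.** The entries of $y$ are multiples of $\gamma/\ell$. The operation either *reports* that $\mu_u(x^y)\le(1+\gamma)B$ for all $u$, or finds a user with a certificate $\theta$ at $x^y$ such that $\langle\theta,x^y\rangle>B$. In the second case, it returns $W=\sum_t\theta_t$ and the owner tuples of $k$ independent samples from $\theta$. Only a report can be wrong, with a probability that we may prescribe.

For a failure probability $\kappa$, set
$$K=(\ell^2+1)H/\gamma^2+1,\qquad k=\lceil\ell^2\gamma^{-2}\ln(3K/\kappa)\rceil,$$
and let each call to Explore err with probability at most $\kappa/(3K)$.

**Algorithm 2: Solve$(C,H,\kappa)$**

Start with no cuts, and repeat the following $K$ times.

1. Let $z=(y,r)$ minimize $\Phi$ subject to $y\ge0$, $r\ge1$, and the cuts so far. If $\Phi(z)>H$, return "large".
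2. Let $\bar r=(1+5\gamma)r$. Let $\bar y$ be $(1+5\gamma)y$, rounded down to multiples of $\gamma/\ell$.
3. Call Explore$(\bar y,\bar rC)$. If it reports, return $(\bar y,(1+\gamma)\bar r)$.
4. Otherwise, let $t_1,\dots,t_k$ be its samples. Add the following cut on the variables $(y,r)$:
$$\frac1k\sum_{j=1}^ky(t_j)+\frac CW\,r\ \ge\ 1-\gamma.\tag{5}$$

If all $K$ rounds end without returning, return "large".

Users that have never been sampled have level zero in step 1. So this step is a convex quadratic program with at most $\ell kK+1$ variables and $K$ cuts. It can be solved exactly in time polynomial in its size [17].

**Lemma 5.3.** *With probability at least $1-\kappa$, Algorithm 2 either returns "large" and $\mathrm{OPT}(I)>H$, or returns a feasible point of (3) with value at most $\mathrm{OPT}(I)+1$.*

*Proof.* Consider a round that reaches step 4, and let $\mathbb E$ denote expectation over a sample $t$ from $\theta$.

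*The optimum satisfies the expected cut.* Since $\theta$ is a certificate for some user $u$,
$$\sum_t\theta_t(1-y^*(t))\le\langle\theta,x^{y^*}\rangle\le\mu_u(x^{y^*})\le r^*C.$$
Dividing by $W$ gives
$$\mathbb E\,y^*(t)+(C/W)\,r^*\ge1.\tag{6}$$

*The current point violates it.* On the support of $\theta$ we have $\bar y(t)<1$. Thus $\langle\theta,x^{\bar y}\rangle>\bar rC$ says that $\mathbb E\,\bar y(t)+(C/W)\bar r<1$. In particular, $C/W<1$. Rounding gives $(1+5\gamma)y(t)\le\bar y(t)+\gamma$, so
$$\mathbb E\,y(t)+(C/W)\,r\le\frac{1+\gamma}{1+5\gamma}\le1-3\gamma.\tag{7}$$

On the support of $\theta$, both $y^*(t)$ and $y(t)$ lie in $[0,\ell]$. We apply Hoeffding's inequality to (6) and (7), conditioned on the earlier rounds. Except with probability $2\kappa/(3K)$, the point $z^*$ satisfies (5), while the left side of (5) at $z$ is at most $1-2\gamma$.

By a union bound, with probability at least $1-\kappa$ this holds in every round and every report is correct. Assume so. Then $z^*$ satisfies all cuts, so every minimizer in step 1 has $\Phi(z)\le\mathrm{OPT}(I)$. A "large" returned in step 1 is therefore correct.

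*Progress.* Let $z^+$ be the minimizer after the new cut is added. The coefficient vector of (5) has squared norm at most $\ell^2+1$, and $z$ violates the cut by at least $\gamma$. Hence $\|z^+-z\|^2\ge\gamma^2/(\ell^2+1)$.

The Hessian of $\Phi$ is at least twice the identity, and $z$ minimizes $\Phi$ over a convex set containing $z^+$. Therefore
$$\Phi(z^+)\ge\Phi(z)+\|z^+-z\|^2\ge\Phi(z)+\gamma^2/(\ell^2+1).$$
After $K$ cuts the minimum exceeds $H$, so a final "large" is correct too.

*The returned point.* A point returned in step 3 is feasible because the report is correct. It is at most $(1+7\gamma)z$ in every coordinate. The function $\Phi+H$ is monotone, and scaling its argument by $1+7\gamma$ multiplies it by at most $(1+7\gamma)^2\le1+15\gamma$. Since $\Phi(z)+H\le2H$, the returned value is at most
$$\Phi(z)+30\gamma H\le\mathrm{OPT}(I)+1.\qquad\square$$

*Example 5.1.* In Example 1.1, a node may lie on $N^2$ walks. Exploring it produces $k$ of them, drawn with a bias towards the regions where the node contributes most. The cut asks that, on average, the levels along these walks add up to nearly $1-rC/W$. If another node lies on all these walks, the program can meet the cut through either node. The quadratic term shares the deletion between them. □

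### 5.3 Privacy and Error Analysis

For $i=1,2,\dots$, put
$$C_i=2^{i-1},\qquad L_i=\varepsilon^{-1}\ln(i^2/\delta_0),\qquad H_i=\lceil72L_i\rceil+5 .$$

**Algorithm 3: Group-by queries by explore-and-sample**

1. Draw $\nu\sim\mathrm{Lap}(12/\varepsilon)$.
2. For $i=1,2,\dots$:
   - Run Solve$(C_i,H_i,\delta_0/(2i^2))$.
   - If it returns a point $z_i$, set $h_i=\min\{H_i,\Phi(z_i)\}$. Otherwise set $h_i=H_i$.
   - Draw $\nu_i\sim\mathrm{Lap}(24/\varepsilon)$, and stop if $h_i+\nu_i\le36L_i+1+\nu$.
3. If $h_i=H_i$, output $0$.
4. Otherwise round $z_i$ by (4), and output $f(\hat x)+\mathcal N(200\,\ell^{3/2}\sqrt{H_i}\,C_i)$.

Think of the solver's coins for all $i$ as drawn in advance. Call them *good* if the conclusion of Lemma 5.3 holds for every $i$. This has probability at least $1-\delta_0$.

Call the Laplace variables *small* if $|\nu|\le12L_1$ and $|\nu_i|\le24L_i$ for all $i$. This fails with probability at most $(1+\sum_ii^{-2})\delta_0\le3\delta_0$. When they are small, the stopping index satisfies
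$$h_i\le72L_i+1\le H_i-4.\tag{8}$$

*Privacy.* Fix neighbors $I,I'$ and good coins for each. By Lemma 5.3, $h_i$ exceeds $\min\{H_i,\mathrm{OPT}(I)\}$ by an amount in $[0,1]$, and likewise for $h'_i$. Lemma 5.1 then gives $|h_i-h'_i|\le3$, so Lemma 3.2 applies to the stopping index.

Let $\mathcal G=\{i:h_i<H_i\text{ and }h'_i<H_i\}$. With small Laplace variables, each run stops, as shown below, and by (8) it stops in $\mathcal G$. For $i\in\mathcal G$, both solutions are feasible, within 1 of optimal, and of value below $H_i$. Lemmas 5.2 and 3.1 make the outputs $\approx_{\varepsilon/2,\delta_0}$.

Lemma 3.3(a) gives $\approx_{\varepsilon,4\delta_0}$ for the fixed coins. Lemma 3.3(b) then gives $(\varepsilon,\delta)$-DP.

*Error.* Suppose the coins are good and the Laplace variables are small. At the first $i$ with $C_i\ge\Delta$ we have $\mathrm{OPT}(I)=0$, and so $h_i\le1$. The stopping condition holds there, since $1+24L_i\le36L_i+1-12L_1$.

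Thus the algorithm stops at an index $i\le\log_2(4\Delta)$, with $C_i<2\Delta$ and $H_i=O(J)$. By (8), it reaches step 4. The bias is $O(J\Delta)$ by Lemma 5.2, and the noise is $O(\Delta\sqrt{Jd\log(1/\delta)}/\varepsilon)$ with probability at least 0.96. The total failure probability is at most $4\delta_0+0.04<0.1$. Each run of Solve has $K=O(J^3)$ rounds. We have proved:

**Theorem 5.4.** *For constant $\ell$ and any query as in Section 1.2, Algorithm 3 is $(\varepsilon,\delta)$-DP. With probability at least 0.9, it has error (1), makes $O(J^3\log(2\Delta))$ calls to Explore, and evaluates $f(\hat x)$ once. Its remaining work takes $\tilde O(n+d)$ time.*

## 6 EXPLORING WITHOUT MATERIALIZATION

It remains to implement Explore. Suppose we can estimate every $\mu_u(x^y)$ within a factor $1\pm\gamma/8$. Take the user $u$ with the largest estimate, and compute $S=f(m_ux^y)$ exactly. If $S=0$, report.

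Otherwise choose a rational $\lambda$ between $\|S\|$ and $(1+\gamma/8)\|S\|$. If $\|S\|^2/\lambda>B$, use the certificate of Lemma 3.5. If not, report. This report is correct whenever the estimates are, because then
$$\max_{u'}\mu_{u'}(x^y)\le\frac{(1+\gamma/8)^2}{1-\gamma/8}\,B\le(1+\gamma)B .$$

### 6.1 Explicit Records

Suppose the records are listed, with their vectors in sparse form. Sorting them by owner and item gives all the vectors $f(m_ux^y)$, and hence the estimates and the certificate, in $\tilde O(N)$ time. Sampling from the certificate and evaluating $f(\hat x)$ take $\tilde O(N+d)$ time. With Theorem 5.4, this proves part 1 of Theorem 1.2.

### 6.2 Joins

A *group-by sum query over a fixed join* has the following form.

- The records are the results of a fixed natural join. Self-joins and selections on individual relations are allowed.
- The owners are the values of $\ell$ designated attributes.
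- The group $g(t)$ is the tuple of values of the group-by attributes. It lies in a public domain of size $d$.
- The weight $w(t)$ is a product of nonnegative integer weights of the input tuples. The vector of $t$ has $w(t)$ in coordinate $g(t)$ and zeros elsewhere.

An *aggregate query* is a non-private query over the same join. It sums
$$w(t)\prod_A\phi_A(t.A),$$
grouped either by one owner attribute or by $g$. Here $A$ ranges over the owner and group-by attributes, and the $\phi_A$ are integer-valued lookup tables. Our tables have $\tilde O(1)$-bit entries, and rational tables are handled by clearing denominators. In particular, $f(\hat x)$ is a single aggregate query.

**Inserting the weights $x^y$.** Let $M=\ell/\gamma$ and $b_u=\min\{M,My_u\}$, which is an integer. Both $x^y_t$ and the indicator of $x^y_t>0$ are functions of
$$s(t)=b_{u_1}+\dots+b_{u_\ell}\in\{0,\dots,\ell M\}.$$
By inverting a Vandermonde matrix, any function of $s$ on this range is a linear combination of the functions $\rho^s$ for $\rho=1,\dots,\ell M+1$. Each $\rho^{s(t)}=\prod_j\rho^{b_{u_j}}$ is a product of table lookups. So either factor can be inserted into an aggregate query at the price of $\ell M+1$ queries.

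The factor $m_u(t)$ is inserted by summing over the $\ell$ positions. In this way we obtain $f(m_ux^y)$ exactly for any one user.

**Estimating all contributions.** Writing down $S_u=f(m_ux^y)$ for every user could take $nd$ space, so we use a sketch [3, 6]. Assign independent random signs to the values of each group-by attribute, and let $\chi(g)$ be the product of the signs of $g$. Aggregate queries grouped by the owner attributes return, for all users at once,
$$Z_u=\sum_g\chi(g)S_{u,g}=\sum_tm_u(t)\,x^y_t\,w(t)\,\chi(g(t)).$$

Each $Z_u$ is a multilinear polynomial of constant degree in the signs, and $\mathbb EZ_u^2=\|S_u\|^2$. Bonami's lemma [19] states that such a polynomial $Z$ of degree $c$ satisfies $\mathbb EZ^4\le9^c(\mathbb EZ^2)^2$. Hence a median of means over $O(\gamma^{-2}\log(nK/\kappa))$ repetitions estimates all the $\mu_u(x^y)$ within $1\pm\gamma/8$, except with probability $\kappa/(3K)$.

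**Sampling from the certificate.** For a sum query, Lemma 3.5 gives
$$\theta_t=m_u(t)\cdot\mathbf 1[x^y_t>0]\cdot w(t)\,S_{g(t)}/\lambda .$$
For each position $j$, queries grouped by $g$ give the total weight in every group of the records with $u_j=u$ and $x^y_t>0$. Multiplying these totals by $S_g/\lambda$ and summing gives $W$.

To draw a sample, first choose the pair $(j,g)$ with probability proportional to its term in this sum. Then choose the remaining owners one at a time. The conditional distribution of the next owner is obtained by grouping on that attribute, with the earlier choices fixed by 0/1 tables. Each sample therefore costs $O(M)$ aggregate queries.

Altogether, Explore uses $\tilde O(1)$ aggregate queries and $\tilde O(N+d)$ further time. For an acyclic join whose group-by attributes lie in one relation, Yannakakis' algorithm with annotations [2, 24] answers each query in $\tilde O(N+d)$ time. With Theorem 5.4, this completes the proof of Theorem 1.2. □

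*Remark.* Any other algorithm for the aggregate queries can be substituted. For example, suppose the join has a tree decomposition of fractional width $\mathsf w$ in which one bag contains all the group-by attributes. Then the mechanism runs in $\tilde O(N^{\mathsf w}+d)$ time [2].

Some dependence on the non-private cost is unavoidable. Suppose a mechanism counts the results of a connected join with error at most $\rho\Delta$. Taking $c$ disjoint copies of a database multiplies the count by $c$ and leaves $\Delta$ unchanged. Since $\Delta\le\max\{1,\ell f(I)\}$, running the mechanism on more than $(\ell+1)\rho$ copies decides whether the join is empty.

## 7 FUTURE WORK

Our noise exceeds that of the Gaussian mechanism with known $\Delta$ by a factor of $O(\sqrt J)$. We do not know whether this factor can be removed in near-linear time, or whether a similar result holds under pure DP. For COUNT DISTINCT, our time bound requires the records to be listed, and avoiding this would require a different implementation of Explore. Finally, the number of aggregate queries in our analysis grows roughly as $J^6$. Reducing it, and testing both mechanisms on real workloads, are natural next steps.
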